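\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conv}[theorem]{Convention}
\newtheorem{expl}[theorem]{Example}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{disc}[theorem]{Discussion}

\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcs}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\rows}{\{0,1\}^{\mathcal{H}}}
\numberwithin{equation}{section}

\begin{document}

\title{Stable regularity and online learning via dynamic partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Stable Regularity Lemma can be carried out online. The vertices of a graph of Littlestone dimension at most $d$ arrive one at a time, each with its neighborhood, and each must be assigned to a part at once and for good. We give a deterministic algorithm, knowing nothing about the edges in advance except the bound $d$, which uses polynomially many parts and places all but an $\eps$-fraction of the vertices in $\eps$-excellent parts of equal size. Among these parts there are no irregular pairs. When the graph is known and only the arriving sequence is not, the optimal number of equal parts is $\Theta_d(\eps^{-2d-1})$, against $\eps^{-d-1}$ offline. If the sizes are free and a sufficiently small fraction $\eta$ of the vertices may be exceptional, it is $\Theta_d((\eps^{-1}\log\frac1\eta)^d)$. This characterizes stability: in every unstable graph, even a weak regularity partition of $n$ arriving vertices requires $\Omega(n)$ parts.
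\end{abstract}

\maketitle

The Stable Regularity Lemma of Malliaris and Shelah \cite{MS} cuts a graph with no large half-graph into boundedly many excellent sets. Malliaris and Moran \cite{MM} showed that online learning can be used to prove that such sets exist, and proposed that in the online setting algorithms take over the role of types. In their work, and in the algorithmic versions of the lemma obtained since, the set to be partitioned is given in full. Here we ask that the partition itself be built online, against an adversary.

There are three main results.

\begin{enumerate}
\item Theorem \ref{t:main}, the online stable regularity lemma. Informally, one can read a stable matrix row by row, assign each row to a part on the spot, and keep almost all rows in excellent parts.

The algorithm does not know which rows may come. The number of parts is polynomial in $1/\eps$. One may ask either that the guarantee hold at all large times simultaneously, or that the parts have equal size at a prescribed time. The proof, in \S\ref{s:majorities}, finds the majority opinions of future parts by taking iterated majorities of past rows.

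\item Theorems \ref{t:sharp} and \ref{t:lower}. Informally, for a known class we determine the price of working online.

For equal parts the optimal exponent of $1/\eps$ rises from $d+1$ to $2d+1$. For parts of free size an exceptional set is still unavoidable, but reducing it to a fraction $\eta$ costs only a factor of order $\log^d(1/\eta)$. The upper bounds, in \S\ref{s:mw}, use multiplicative weights and the dynamic sets of \cite{BPS, MM}.

\item Theorem \ref{t:char}. Informally, a graph has an online regularity lemma if and only if it is stable.

Offline, half-graphs are responsible only for the irregular pairs. Online, they rule out regularity altogether.
\end{enumerate}

\section{Introduction}

We describe the background from three sides, and indicate where the ideas in the proofs come from.

\subsection{Context from combinatorics}
Szemer\'edi's lemma \cite{Sz} partitions any large graph, apart from a small exceptional set, into equal parts such that most pairs of parts are regular. A \emph{$k$-half graph} consists of distinct vertices $a_1,\dots,a_k,b_1,\dots,b_k$ with $a_i$ adjacent to $b_j$ exactly when $i<j$. A graph is \emph{stable} if it omits this configuration for some $k$. For stable graphs one can have polynomially many parts, with \emph{every} pair of density near $0$ or $1$ \cite{MS}.

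Coregliano and Jeronimo \cite{CJ} recently gave efficient algorithms and nearly exact bounds in terms of the Littlestone dimension $d$. The optimal number of parts in an equipartition into $\eps$-good sets is $(1+o(1))\eps^{-d-1}$. With free sizes they place it between $(1+o(1))\eps^{-d}$ and $(1+o(1))\eps^{-d}\ln(1/\eps)$. Their algorithms have access to the whole input before committing to a partition.

\subsection{Context from online learning}
Finite Littlestone dimension characterizes online learnability \cite{Lit, BPS}, and also uniform convergence against an adaptive adversary \cite{ABD}. These results rest on dynamic versions of facts from VC theory, in which sets are replaced by online algorithms. A dynamic version of Haussler's covering lemma was asked for in \cite{ABD} and \cite[\S 7]{MM}, and was recently proved by Shao and Tao \cite{ST}.

That is the closest earlier result to ours. Given finitely many algorithms which approximately cover a known class, color each point by the list of their answers. Then each hypothesis is nearly constant on most color classes. This is a form of online regularity, but the number of colors it guarantees is exponential in the size of the cover, and the bad classes vary with the hypothesis, so irregular pairs remain. We need parts on which \emph{all} hypotheses are nearly constant.

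We borrow Littlestone's prediction rule \cite{Lit} and multiplicative weights \cite{LW}. The potential in Lemma \ref{l:close} is modeled on the online set cover algorithm of \cite{AAABN}. Lemma \ref{l:list} uses the familiar idea that repeated failures of consistent guesses produce a half-graph; see \cite{AADDF} for its use in online learning.

\subsection{Context from model theory}
A graph is stable exactly when its neighborhoods have finite Littlestone dimension \cite[II.2.2]{Sh}, \cite{Ho}; see \cite{CF} for the dictionary. The majority opinion of a good set is a finite version of the average type of an indiscernible set. An online algorithm has to choose this type \emph{before} it sees the set. If the class is known, a type of maximal rank is the natural choice. If it is not, types of high rank must be discovered along the way. We do this with a finite version of the Cantor--Bendixson derivative. Closure under majorities of good sets was studied by Malliaris, Medrano Mart\'in del Campo and Moran \cite{MMM}, and the irreducible classes of \cite{GGKM} are in a similar spirit.

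\section{Prior results and a characterization}

\begin{conv}
Given a hypothesis class $(X,\mch)$, we identify a point $x$ with its \emph{row} $h\mapsto h(x)$, written $x(h)$. Thus $X$ is regarded as a subset of $\rows$. For a graph, $X$ and $\mch$ are both indexed by the vertices and the rows are those of the adjacency matrix. Points of a sequence are counted with multiplicity.

For $F\subseteq\rows$, let $\dim F$ be the largest height of a complete binary tree, with internal nodes labeled by elements of $\mch$, each of whose branches is realized by a member of $F$. Set $\dim\emptyset=-1$. So $\dim X$ is the Littlestone dimension of the dual class, and for a graph it is the usual Littlestone dimension.

Except in Theorem \ref{t:char}, we fix $d\geq1$ and assume $\dim X\leq d$. The letter $C$ denotes constants depending only on $d$, which may change from line to line. We write $\log$ for $\log_2$.
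\end{conv}

\begin{definition}[\cite{MS}]
Let $0<\eps<\frac12$. A finite nonempty multiset $A$ of rows is \emph{$\eps$-good} if for each $h\in\mch$ one of the two values of $x(h)$ is taken by fewer than $\eps|A|$ of the $x\in A$. The other value defines the \emph{majority} of $A$, an element of $\rows$. Good multisets in $\mch$ are defined symmetrically. We call $A$ \emph{$\eps$-excellent} if for every $\eps$-good $B$ in $\mch$, the majority of $B$ takes one of its two values on fewer than $\eps|A|$ points of $A$.
\end{definition}

\begin{fact}[\cite{Lit}, \cite{MS}]\label{f:split}
If $\dim F\leq r$ with $r\geq0$, then for each $h$ one of the two sets $\{x\in F:x(h)=i\}$, $i\in\{0,1\}$, has dimension at most $r-1$. Consequently every finite nonempty $A\subseteq F$ has an $\eps$-good subset of size at least $\eps^r|A|$.
\end{fact}

\begin{fact}[\cite{BPS}; {\cite[Theorem 5.1]{MM}}]\label{f:ssp}
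For each $T$ there are at most $(T+1)^d$ algorithms, called \emph{dynamic sets}, with the following property. Each reads $h_1,\dots,h_T\in\mch$ in order and answers a bit after each, and for every such sequence and every $x\in X$, one of them answers $x(h_1),\dots,x(h_T)$. In particular, $X$ realizes at most $(T+1)^d$ branches of any $\mch$-labeled binary tree of height $T$.
\end{fact}

\begin{fact}[\cite{HW}]\label{f:net}
Let $\mathcal R$ be a family of sets of VC dimension at most $v$, and let $M\geq2$. Every finite multiset $A$ has a subset of size $O_v(M\log M)$ which meets each member of $\mathcal R$ containing more than $|A|/M$ points of $A$.
\end{fact}

It will be enough to produce good sets, because of the following double count. For a related statement about pairs of good sets, see \cite[Corollary 5.10]{TW}.

\begin{claim}\label{c:exc}
If $A$ is $\eps(1-2\eps)$-good then it is $\eps$-excellent. In a graph, any two $\eps$-excellent sets have edge density less than $2\eps$ or more than $1-2\eps$.
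\end{claim}

\begin{proof}
Let $B$ be $\eps$-good. By symmetry we may assume that the majority of $A$ is $0$ on a subset $B_0$ with $|B_0|\geq|B|/2$. Let $A_1$ consist of the points of $A$ at which the majority of $B$ is $1$. The number of pairs $(x,h)\in A_1\times B_0$ with $x(h)=1$ is at least $|A_1|(|B_0|-\eps|B|)\geq(1-2\eps)|A_1||B_0|$, and is less than $\eps(1-2\eps)|A||B_0|$. So $|A_1|<\eps|A|$.

For the second statement, excellent sets are good. Up to exchanging edges and non-edges, all but an $\eps$-fraction of the first set is adjacent to less than an $\eps$-fraction of the second.
\end{proof}

A pair with such a density is $(2\eps)^{1/3}$-regular, so there are no irregular pairs among excellent sets.

\begin{definition}
A \emph{dynamic partition} with $K$ colors is a function $\chi$ from finite nonempty sequences of rows to $\{1,\dots,K\}$. On the input $x_1,x_2,\dots$ it gives $x_t$ the color $\chi(x_1,\dots,x_t)$. The \emph{parts at time $n$} are the nonempty color classes of $x_1,\dots,x_n$.

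A dynamic partition, or any other online procedure, is \emph{universal} if it depends only on the index set $\mch$, on $d$ and on the stated numerical parameters, and meets its guarantee for every $X\subseteq\rows$ with $\dim X\leq d$.
\end{definition}

The procedures are deterministic and the guarantees hold for every sequence, so the adversary may choose each point after seeing all earlier colors.

Call a partition $P_1,\dots,P_K$ of an $n$-vertex graph \emph{weakly $\gamma$-regular} if there are numbers $c_{ij}$ such that for all sets of vertices $S,T$,
\[ \Bigl|e(S,T)-\sum_{i,j}c_{ij}|S\cap P_i||T\cap P_j|\Bigr|\leq\gamma n^2. \]
This is implied by the notion of Frieze and Kannan \cite{FK}, and hence by Szemer\'edi's with a related parameter.

\begin{theorem}\label{t:char}
The following are equivalent for a graph $G$, finite or infinite.
\begin{enumerate}
\item $G$ is stable.
\item For all $0<\eta\leq\eps<\frac12$ there are $n_0$ and a dynamic partition with finitely many colors such that, on every sequence of vertices and at every time $n\geq n_0$, all but at most $\eta n$ vertices lie in $\eps$-excellent parts.
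\item For some positive $n$ divisible by $4$ there is a dynamic partition with $n/4$ colors which, on every sequence of $n$ distinct vertices, gives a weakly $\frac1{33}$-regular partition of the induced subgraph.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) implies (2) by Theorem \ref{t:main} below and Claim \ref{c:exc}.

For (2) implies (3), take $\eps=\eta=\frac1{200}$ and $n$ large. Let $c_{ij}$ be the density rounded to $0$ or $1$ if both parts are excellent, and $0$ otherwise. By Claim \ref{c:exc} this predicts adjacency correctly for all but $(2\eps+2\eta)n^2<n^2/33$ ordered pairs.

Suppose (1) fails, and fix $n$ and a dynamic partition with $n/4$ colors. Take a half-graph indexed by an interval $I$ of length $2^{2n}-1$. Repeat the following $n/2$ times. Present $a_i$, where $i$ is the midpoint of $I$. If its color has now been used an odd number of times, call $a_i$ \emph{low} and replace $I$ by $\{j\in I:j>i\}$. Otherwise call it \emph{high} and replace $I$ by $\{j\in I:j<i\}$. Finally present a set $T$ of $n/2$ vertices $b_j$ with $j\in I$. They are adjacent to all the low vertices and to none of the high ones.

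Let $S'$ be the set of high vertices, so $|S'|\geq(n/2-n/4)/2=n/8$. Choose a set $S$ of low vertices meeting each part in as many vertices as $S'$ does. Any numbers $c_{ij}$ give the same estimate for $e(S,T)$ and $e(S',T)$, but these differ by at least $n^2/16$. So (3) fails.
\end{proof}

\begin{rmk}
A universal procedure must see entire rows. If it saw only the edges to earlier vertices, the adversary could present $n/2$ independent vertices, and then $n/2$ vertices adjacent to half of each color class. This defeats weak regularity as above, although the graph is just a complete bipartite graph together with isolated vertices.
\end{rmk}

\section{Dynamic regularity lemmas for Littlestone classes}

In this section we state the two upper bounds and reduce them to a common technical statement, Theorem \ref{t:cascade}.

\begin{theorem}[Online stable regularity]\label{t:main}
For all $0<\eta\leq\eps<\frac12$ there is $n_0=n_0(d,\eps,\eta)$ such that the following hold.
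\begin{enumerate}
\item There is a universal dynamic partition with at most $\eps^{-C}\log^d(1/\eta)$ colors such that, on every sequence from $X$ and at every time $n\geq n_0$, all but at most $\eta n$ points lie in $\eps$-good parts.
\item For each $n\geq n_0$ there are an integer $s$ and a universal dynamic partition with at most $\eps^{-C}\eta^{-d-1}$ colors such that, on every sequence from $X$, at time $n$ all but at most $\eta n$ points lie in $\eps$-good parts of size exactly $s$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:sharp}
If the dynamic partitions in Theorem \ref{t:main} may depend on $X$, then the numbers of colors in \textup{(1)} and \textup{(2)} can be taken to be at most
\[ C\left(\frac{\log(1/\eta)+\log^2(1/\eps)}{\eps}\right)^{d}
\qquad\text{and}\qquad C\,\eps^{-d}\eta^{-d-1}, \]
respectively.
\end{theorem}

By Claim \ref{c:exc}, the parts can be made $\eps$-excellent for any $\eps<\frac12$ by applying these theorems with $\eps(1-2\eps)$ in place of $\eps$, decreasing $\eta$ if necessary.

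\begin{definition}
A \emph{half-space} is a set $\{x\in\rows:x(h)=i\}$. A \emph{wedge} is an intersection of two half-spaces, possibly equal. For $f\in\rows$ and $h\in\mch$, write $D(f,h)$ for the half-space $\{x:x(h)\neq f(h)\}$.
\end{definition}

\begin{disc}
The plan is to choose the majority $f$ of a part in advance, and to divert the points of $D(f,h)$ elsewhere when the part already holds too many of them. Waiting until $D(f,h)$ is full does not work. For points and lines in a plane, repeating one point fills infinitely many lines at once, and we cannot give each of them its own color. We must act earlier, using a short list of sets which anticipates all the others.
\end{disc}

\begin{claim}\label{c:ladder}
There is $k=k(d)\geq1$ such that whenever $x_1,\dots,x_m\in X$ and wedges $S_1,\dots,S_m$ satisfy $x_i\in S_j\iff i\leq j$, we have $m\leq k$.
\end{claim}

\begin{proof}
If $m\geq2^t$, binary search distinguishes $x_1,\dots,x_{2^t}$ by $t$ questions about wedges, hence by $2t$ questions about hypotheses. Fact \ref{f:ssp} gives $2^t\leq(2t+1)^d$, which bounds $t$.
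\end{proof}

Fix this $k$. When a list of sets grows as points arrive, say that a member \emph{catches} a point if it contains the point and was already on the list when the point arrived.

\begin{lemma}\label{l:list}
Let $\mcs$ be a family of wedges, $M\geq2$ and $\ell\geq1$. Suppose at most $M\ell$ points of $X$ arrive, in blocks of length $\ell$. Using only $\mcs$ and the rows seen, we can maintain a list of at most $M^C$ members of $\mcs$, extended only at the ends of blocks, with the following property at all times. For each $S\in\mcs$ there are at most $k$ members of the list which together catch all but at most $(k+2)\ell$ of the points that have arrived in $S$.
\end{lemma}

\begin{proof}
Let $\mathcal R$ consist of the sets $S\setminus(S_1\cup\dots\cup S_i)$, where $0\leq i\leq k$ and $S,S_1,\dots,S_i$ are wedges. By Claim \ref{c:ladder} the half-spaces shatter no $k+1$ points of $X$. By the Sauer--Shelah--Perles lemma, $\mathcal R$ therefore has at most $(m+1)^C$ traces on any $m$ points of $X$, so its VC dimension on $X$ is at most $C$.

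At the end of each block, apply Fact \ref{f:net} to the block and $\mathcal R$, and add the resulting points to a \emph{pool}. For each new nonempty subset $w$ of the pool which has at most $k$ elements and is contained in some member of $\mcs$, choose one such member $S(w)$ and put it on the list. The pool never exceeds $CM^2\log M$ points, so the list never exceeds $M^C$ members.

Fix $S\in\mcs$. We go through the completed blocks in order, choosing pool points $y_1,y_2,\dots\in S$ and writing $S_j=S(\{y_1,\dots,y_j\})$. Suppose $y_1,\dots,y_i$ have been chosen. Call the next block \emph{bad} if more than $\ell/M$ of its points lie in $S\setminus(S_1\cup\dots\cup S_i)$. In that case let $y_{i+1}$ be one of these points which was put in the pool. There are at most $k$ bad blocks, since otherwise $y_1,\dots,y_{k+1}$ and $S_1,\dots,S_k,S$ would contradict Claim \ref{c:ladder}.

Each $S_j$ is on the list by the end of the $j$th bad block. So the points of $S$ not caught by any $S_j$ number at most $k\ell$ in bad blocks, $M\cdot\ell/M$ in the other completed blocks, and $\ell$ in the unfinished block.
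\end{proof}

\begin{definition}\label{d:cascade}
A \emph{cascade} is an online procedure which places each arriving point in a \emph{node}. Nodes are created as it runs. On creation a node receives a \emph{level} $r\in\{0,\dots,d\}$ and a \emph{center} $f\in\rows$.

The procedure is given in advance a schedule of \emph{capacities} $N_{r,i}$. The points placed in a node of level $r$ are grouped, in order of arrival, into \emph{batches} of sizes $N_{r,0},N_{r,1},\dots$. The first batch is opened when the node is created, and each later batch when the preceding one is full. So each node has exactly one unfinished batch, possibly empty.

It is a \emph{$(\delta,\alpha,\beta)$-cascade} if there are $c=c(d)\geq1$ and $N_0=N_0(d,\delta)$ such that, whenever all capacities are at least $N_0$, the following hold at all times.
\begin{enumerate}
\item[(a)] A batch of capacity $N$ in a node with center $f$ has at most $\delta N$ points in each $D(f,h)$.
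\item[(b)] All but at most $c$ nodes can be charged to opened batches, in such a way that a batch of level $r$ is charged with at most $\alpha$ nodes of level at most $r-1$, and at most $\beta$ further nodes of level at most $r-2$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{t:cascade}
Let $0<\delta<\frac12$.
\begin{enumerate}
\item There is a universal $(\delta,\delta^{-C},0)$-cascade.
\item For each $X$ there is a $(\delta,\,C\delta^{-1},\,C\delta^{-2}\log^2(1/\delta))$-cascade.
\end{enumerate}
\end{theorem}

The two statements are proved in \S\ref{s:majorities} and \S\ref{s:mw}. First we deduce the main theorems. Put $\delta=1/\lceil(6k+6)/\eps\rceil$ and take either cascade. For a parameter $L\geq1$, let
\[ B=8\bigl(\alpha L+\sqrt{\beta L}\bigr),\qquad U_r=2cB^{d-r}. \]

\begin{claim}\label{c:count}
At a given time, let $\nu_r$ and $\mu_r$ be the numbers of nodes and of opened batches of level $r$. Suppose that for each $r$, $\nu_r\leq U_r$ implies $\mu_r\leq LU_r$. Then $\nu_r\leq U_r$ for all $r$, and there are at most $4cB^d$ nodes in all.
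\end{claim}

\begin{proof}
By downward induction on $r$, using (b) and $B\geq2$,
\[ \nu_r\leq c+\alpha\sum_{j>r}\mu_j+\beta\sum_{j>r+1}\mu_j
\leq U_r\Bigl(\frac12+\frac{2\alpha L}{B}+\frac{2\beta L}{B^2}\Bigr)\leq U_r. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:sharp} for free sizes]
Let $K_0=\lfloor4cB^d\rfloor$. Choose an even integer $L$ such that $R=2^{L/2}$ satisfies $R\geq4K_0/(\delta\eta)$. Since $B\leq\delta^{-C}L$ and $\delta\geq\eta/C$, we can do this with $L\leq C\log(1/\eta)$.

Put $t_0=0$, $t_j=R^{j+1}N_0$ for $j\geq1$, and $m_j=R^jN_0/\delta$ for $j\geq0$. \emph{Epoch $j$} consists of the times $t_j<t\leq t_{j+1}$. In epoch $j$ we run a new copy of the cascade with $N_{r,i}=2^im_j$. The epoch has length at most $\delta R^2m_j<(2^L-1)m_j$, so no node opens more than $L$ batches. By Claim \ref{c:count} there are at most $K_0$ nodes. Give each node its own color, using one palette of $K_0$ colors in even epochs and a disjoint palette in odd epochs.

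Consider a part at a time $n$ in epoch $j\geq1$, and let $j'\in\{j-1,j\}$ be the epoch which uses its palette. The part consists of $p\geq0$ points from one node of epoch $j'$, together with at most $\delta m_{j'}$ points from epochs up to $j'-2$.

Suppose $p\geq m_{j'}$. Let $f$ be the center of the node and $i$ the index of its unfinished batch, so $p\geq(2^i-1)m_{j'}$. By (a), the number of points of the part in any $D(f,h)$ is at most
\[ \delta(2^{i+1}-1)m_{j'}+\delta m_{j'}\leq2\delta(p+m_{j'})\leq4\delta p<\eps p. \]
So the part is $\eps$-good. The parts with $p<m_{j'}$ hold at most $2K_0\cdot2m_j\leq\eta t_j\leq\eta n$ points in all.

We used at most $C(\alpha L+\sqrt{\beta L})^d$ colors. Substituting the two choices of $\alpha,\beta$ gives the stated bounds, since $\sqrt L\log(1/\delta)\leq L+\log^2(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:sharp} for equal sizes]
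Put
\[ L=1+\frac{4(d+1)}{\eta},\quad Y_r=\frac{\eta n}{2(d+1)U_r},\quad
s=\lfloor Y_0/2\rfloor,\quad s^+=\lfloor(1+\eta/2)s\rfloor. \]
Let $N_r$ be the largest multiple of $s^+$ not exceeding $Y_r$. Since $s^+\leq Y_0\leq Y_r$, we have $N_r\geq Y_r/2$. Run the cascade with $N_{r,i}=N_r$ for all $i$, which is allowed for large $n$. Then $\mu_r\leq\nu_r+n/N_r\leq\nu_r+(L-1)U_r$. So Claim \ref{c:count} applies, and the unfinished batches have total capacity at most $\sum_rU_rY_r=\eta n/2$.

We divide each batch, as it arrives, among $\rho=N_r/s^+$ \emph{bins}. Note that $\rho\leq3B^d$ for large $n$. Let $f$ be the center, and apply Lemma \ref{l:list} to the points of the batch with
\[ \mcs=\{D(f,h):h\in\mch\},\qquad M=\lceil\rho/\delta\rceil,\qquad \ell=\lceil N_r/M\rceil. \]
The length of the list is bounded by some $E$ independent of $n$. The \emph{pattern} of a point is the set of positions on the list whose members catch it. Deal the points of each pattern cyclically into the bins. The first $s$ points of a bin get a color belonging to that bin alone. Any later points get a single common overflow color.

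Suppose the batch is full. There are at most $2^E$ patterns, so for large $n$ each bin has received at least $s^+-2^E\geq s$ points. By (a), a member of the list catches at most $\delta N_r$ points, of which at most $\delta s^++2^E\leq2\delta s^+$ are in any one bin. Also $\ell\leq2\delta s^+$. By Lemma \ref{l:list}, the number of points of a bin in any $D(f,h)$ is at most
\[ k\cdot2\delta s^++(k+2)\cdot2\delta s^+\leq(5k+5)\delta s<\eps s. \]
So every bin of a full batch gives an $\eps$-good part of size $s$.

Full batches lose at most $\eta n/2$ points to overflow, so at most $\eta n$ points lie outside these parts. The number of colors is at most $1+2n/s\leq C\eta^{-1}B^d$. For the first cascade $B\leq\eps^{-C}/\eta$. For the second $B\leq C/(\eps\eta)$, because $\log(1/\delta)\leq C/\sqrt\eta$.
\end{proof}

Neither reduction uses any knowledge of $X$, so a universal cascade gives universal dynamic partitions.

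\section{Existence via majorities}\label{s:majorities}

In this section we prove Theorem \ref{t:cascade}(1). Since $X$ is unknown, we cannot compute which side of a hypothesis has smaller dimension. Instead we guess a center, and arrange that boundedly many wrong guesses produce a better one.

\begin{definition}
Let $\gamma=1/(d+2)$. For $F\subseteq\rows$, let $F'$ be the set of majorities of those $\gamma$-good subsets of $F$ (without repetition) which have at least two elements. Put $X^{(0)}=X$ and $X^{(r+1)}=(X^{(r)})'$.
\end{definition}

\begin{lemma}\label{l:deriv}
If $\dim F\leq r$ with $0\leq r\leq d$, then $\dim F'\leq r-1$. Hence $\dim X^{(r)}\leq d-r$ for $r\leq d$, and $X^{(d+1)}=\emptyset$.
\end{lemma}

\begin{proof}
Suppose $F'$ realizes every branch of a tree of height $r$. Fix a branch, and a $\gamma$-good $A\subseteq F$ with $|A|\geq2$ whose majority realizes it. Some $h$ is nonconstant on $A$, so $\gamma|A|>1$. At least $(1-r\gamma)|A|\geq2\gamma|A|>2$ members of $A$ realize the branch. Extend the branch by a hypothesis separating two of them. Doing this for every branch shows $\dim F\geq r+1$, a contradiction.
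\end{proof}

Let $Q=(d+2)^d+1$. By Fact \ref{f:split}, any $Q$ distinct elements of $X^{(r)}$ include a $\gamma$-good subset with at least two elements. So from them we can compute an element of $X^{(r+1)}$.

\begin{proof}[Proof of Theorem \ref{t:cascade}(1)]
\emph{What a node does.} Let $M=\lceil2(k+2)/\delta\rceil$ and $N_0=M$. For each batch, of capacity $N$ say, a node with center $f$ starts a new list. It applies Lemma \ref{l:list} to the points accepted into the batch, with $\mcs=\{D(f,h):h\in\mch\}$ and $\ell=\lceil N/M\rceil$. A point offered to the node is \emph{rejected} if it belongs to a member of the current list, and is accepted otherwise. No accepted point is caught, so each $D(f,h)$ contains at most $(k+2)\ell\leq\delta N$ of them. This is (a).

\emph{How nodes are created.} A \emph{cell} is an intersection of finitely many half-spaces of $\rows$. By induction on $r\geq-1$ we define, for each cell $V$, a procedure $\mathsf T_r(V)$ which is offered points of $X\cap V$. It places them in nodes of level at most $r$, but at some moment it may stop and \emph{return} an element of $X^{(r+1)}\cap V$. If it does, the point it was processing is handed back unplaced.

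The procedure $\mathsf T_{-1}(V)$ returns the first point offered to it. For $r\geq0$, the procedure $\mathsf T_r(V)$ is as follows.
\begin{enumerate}
\item[(i)] Run $\mathsf T_{r-1}(V)$ until it returns some $f\in X^{(r)}\cap V$. From then on maintain a partition of $V$ into cells. Each cell $W$ has a center in $X^{(r)}\cap W$ and a node of level $r$ with that center. Begin with the single cell $V$ and the center $f$, and process the unplaced point by (ii).

\item[(ii)] Offer each point to the node of its cell $W$, with center $f$ say. Each member $D(f,h)$ of that node's current list has its own copy of $\mathsf T_{r-1}(W\cap D(f,h))$. If the point is rejected, offer it to the copy for the first member containing it.

\item[(iii)] If that copy returns an element $g$, replace $W$ by the cell $W\setminus D(f,h)$ with center $f$ and the cell $W\cap D(f,h)$ with center $g$. Create new nodes for both. The old node of $W$, and the copies attached to it, receive no more points.

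\item[(iv)] If after (iii) there are fewer than $Q$ cells, process the unplaced point again by (ii). If there are $Q$ cells, choose a $\gamma$-good set of at least two of their centers and return its majority.
\end{enumerate}
In (iv) the centers are distinct, since they lie in disjoint cells, so the good set exists. Its majority is in $X^{(r+1)}$. It is also in $V$, because all the centers satisfy each condition defining $V$. A point is processed again only after the number of cells increases, so by induction on $r$ the processing of each point ends.

The cascade is $\mathsf T_d(\rows)$. By Lemma \ref{l:deriv} it never returns, so it places every point. All its choices can be made by fixed rules from the rows seen, so it is universal.

\emph{Counting.} A copy of $\mathsf T_r$ creates at most $2Q$ nodes for its cells. Including those of its preliminary runs of $\mathsf T_{r-1},\mathsf T_{r-2},\dots$ from (i), this makes at most $c=2Q(d+1)$ nodes, all of level at most $r$. Call these its own nodes. Every node is an own node either of the cascade or of a copy attached to the list of some batch. In the second case charge it to that batch. A batch of level $r$ is then charged with at most $cM^C\leq\delta^{-C}$ nodes, all of level at most $r-1$. This is (b).
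\end{proof}

\section{Existence via multiplicative weights}\label{s:mw}

In this section we prove Theorem \ref{t:cascade}(2). Above we rejected the points of every set on the list. When $X$ is known, it is enough to reject those of one set per block. We use two systems of weights, one on the list and one on the dynamic sets of Fact \ref{f:ssp}, which stand in for the points that have not yet arrived.

\begin{lemma}\label{l:close}
Let $\mcs$ be a family of wedges, $M\geq2$ and $\ell\geq1$. There is a rule, depending on $X$, which reads at most $M\ell$ points of $X$ and \emph{closes} at most one member of $\mcs$ after each block of $\ell$ points, with the following property. If no point belongs to a set closed before its arrival, then each member of $\mcs$ contains at most $C\ell\log^2M$ of the points.
\end{lemma}

\begin{proof}
Maintain the list of Lemma \ref{l:list}, and let $E\leq M^C$ be a positive integer bounding its length. Let $\Pi$ be the family of dynamic sets from Fact \ref{f:ssp} for $T=2E$, and put $\Lambda=1+\log|\Pi|$, so that $\Lambda\leq C\log M$.

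When a wedge $S$ joins the list, feed its two hypotheses to each $e\in\Pi$. Write $e\in S$ if the answers are the two values defining $S$. Only members of the list will be closed. Call $e$ \emph{alive} if it belongs to no closed set.

Each member $S$ has a weight $w(S)$, equal to $1$ when it joins. Put $W(e)=\sum_{S\ni e}(w(S)-1)$. We maintain
\begin{equation}\label{e:pot}
\Phi:=\sum_{e\text{ alive}}2^{W(e)/E}\leq|\Pi|.
\end{equation}
This holds at the start, and is unaffected by adding members to the list.

Let $x$ be a point of the current block. Some $e\in\Pi$ agrees with $x$ on all hypotheses fed so far. It is alive because $x$ is in no closed set, so $W(e)\leq E\log|\Pi|$ by \eqref{e:pot}. Summing over the current list,
\begin{equation}\label{e:light}
\sum_{S\ni x}w(S)\leq E+W(e)\leq E\Lambda.
\end{equation}
At the end of the block, before extending the list, increase each $w(S)$ by
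\[ \Delta(S)=\frac{w(S)}{\Lambda\ell}\cdot\#\{\text{points of the block in }S\}. \]
By \eqref{e:light}, $\sum_S\Delta(S)\leq E$. Imagine closing a single random member, equal to $S$ with probability $\Delta(S)/E$, and closing nothing with the remaining probability. For a living $e$ put $u=\sum_{S\ni e}\Delta(S)/E$. Its term in $\Phi$ is multiplied in expectation by $(1-u)2^u\leq1$. So some choice preserves \eqref{e:pot}, and the rule makes such a choice.

A weight increases only in a block in which its set catches a point. By \eqref{e:light} it is then at most $E\Lambda$, and it at most doubles. Hence always $w(S)\leq2E\Lambda$. On the other hand $1+u\geq2^u$ for $u\in[0,1]$, so if $S$ has caught $m$ points in completed blocks then $w(S)\geq2^{m/(\Lambda\ell)}$. Thus each member catches at most $\ell\Lambda\log(2E\Lambda)+\ell\leq C\ell\log^2M$ points. The conclusion follows from Lemma \ref{l:list}.
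\end{proof}

Applied directly to half-spaces, this lemma would lose logarithmic factors at every level. We avoid the loss by applying it only to wedges on which the dimension drops twice.

\begin{proof}[Proof of Theorem \ref{t:cascade}(2)]
A node of level $r$ has a nonempty \emph{region} $V\subseteq X$ with $\dim V\leq r$, and is offered only points of $V$. By Fact \ref{f:split} we can choose its center $f$ so that $\dim(V\cap D(f,h))\leq r-1$ for every $h$. All points are first offered to a root node of level $d$ with region $X$. A node of level $0$ accepts every point, and satisfies (a) since each $V\cap D(f,h)$ is empty.

Consider a batch of capacity $N$ in a node of level $r\geq1$. Call a wedge $S$ \emph{small} if $\dim(V\cap S)\leq r-2$. Apply Lemma \ref{l:close} to the small wedges and the points accepted into this batch, with $\ell=\lceil N/M\rceil$. We can choose $M\leq C\delta^{-2}\log^2(1/\delta)$ so that, for $N\geq M$, the bound in the lemma is at most $\delta^2N/8$. Take $N_0=\max\{M,\lceil4/\delta\rceil\}$.

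During the batch we also \emph{mark} half-spaces $D_1,D_2,\dots$, each of the form $D(f,h)$. Call a point of the batch \emph{loose} if it is in no marked half-space. Put $z=\lceil\delta N/4\rceil$. An offered point $x$ is treated as follows.
\begin{itemize}
\item If $x$ is in a marked half-space $D_i$, pass it to a node of level $r-1$ with region $V\cap D_i$.
\item Otherwise, if $x$ is in a closed wedge $S$, pass it to a node of level $r-2$ with region $V\cap S$.
\item Otherwise accept $x$. If some $D(f,h)$ now contains $z$ loose points, mark one such half-space.
\end{itemize}
There is one node for each marked or closed set, created when it is first needed. Its region is then nonempty, so its level is nonnegative.

After each step, every $D(f,h)$ has fewer than $z$ loose points. Indeed, any which has just reached $z$ contains $x$, and after the marking $x$ is no longer loose. Each marking removes $z$ loose points, so there are at most $4/\delta$ markings. At most $M$ wedges are closed. This gives (b), with $c=1$.

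For (a), fix $D=D(f,h)$. If every $D\cap D_i$ is small, the points of the batch in $D$ are covered by at most $4/\delta$ small wedges, apart from at most $z$ loose points. Otherwise let $i$ be least such that $D\cap D_i$ is not small. Since $\dim(V\cap D)\leq r-1$, Fact \ref{f:split} shows that the wedge $D\setminus D_i$ is small. Every point of $D$ accepted after $D_i$ was marked lies in this wedge. Every point of $D$ accepted before then either lies in one of the small wedges $D\cap D_j$ with $j<i$, or was loose just before the marking, and there are at most $z$ points of the second kind. In both cases the batch has at most
\[ z+\frac4\delta\cdot\frac{\delta^2N}{8}\leq\delta N \]
points in $D$.
\end{proof}

\section{Lower bounds}

Both lower bounds use $d$ refining equivalence relations.

\begin{expl}\label{e:tree}
Let $X=\mathbb N^{d+1}$. For a string $\sigma$ of length at most $d$, the \emph{cone} $[\sigma]$ is the set of points extending $\sigma$. Let $\mch$ consist of the cones with $1\leq|\sigma|\leq d$. Cones with $|\sigma|=d$ are \emph{leaves}, and the \emph{children} of any other cone are the cones $[\sigma^\frown i]$. The last coordinate serves only to let us present distinct points with the same row.

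A hypothesis which splits $[\sigma]$ is a cone given by a longer string. So by downward induction $\dim[\sigma]\leq d-|\sigma|$, and in particular $\dim X\leq d$. The bipartite incidence graph of $(X,\mch)$ also has Littlestone dimension at most $d$, because the neighborhood of each vertex has dimension at most $d-1$: it is either a member of $\mch$ or a set of $d$ cones.
\end{expl}

\begin{theorem}\label{t:lower}
Let $0<\eta\leq\eps\leq\frac1{20}$, and let $n$ be sufficiently large in terms of $d,\eps,\eta$. Consider a dynamic partition with $K$ colors for Example \ref{e:tree}, which may depend on $n$.
\begin{enumerate}
\item Suppose that on every sequence, at time $n$ all but at most $\eta n$ points lie in $\eps$-good parts. If $\eta\leq\eps^{4d}$, then $K\geq C^{-1}(\eps^{-1}\log(1/\eta))^d$.
\item Suppose there is $s$ such that on every sequence, at time $n$ all but at most $\eta n$ points lie in $\eps$-good parts of size $s$. Then $K\geq C^{-1}\eps^{-d}\eta^{-d-1}$.
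\end{enumerate}
\end{theorem}

So Theorem \ref{t:sharp} is optimal up to a constant factor for equal sizes, and for free sizes when $\log(1/\eta)\geq\max\{\log^2(1/\eps),4d\log(1/\eps)\}$. For fixed $\eps$, the dependence on $\eta$ in Theorem \ref{t:main} is also optimal.

\begin{proof}[Proof of (1)]
Let $b=\lfloor\ln(1/\eta)/(16\eps)\rfloor$. The \emph{main sequence} visits the leaves indexed by $\{1,\dots,b\}^d$ in lexicographic order and presents $\lfloor n/b^d\rfloor$ points from each. Its length is between $n/2$ and $n$.

We claim that throughout the main sequence, every part with more than $\eta n$ points is $4\eps$-good. Suppose that at some moment such a part $P$ is not, as witnessed by $h$. Abandon the main sequence and continue until time $n$ as follows. Choose a leaf with an unused first coordinate, present points from it until $P$ has doubled in size, and repeat. If $P$ never doubles, then at the end each value of $h$ is taken on at least a $2\eps$-fraction of $P$. Otherwise the last leaf which completed a doubling holds between a quarter and a half of $P$. Either way $P$ is not $\eps$-good at time $n$, a contradiction.

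Now let $P$ be a part which exceeds $\eta n$ points during the main sequence. From that moment on, each cone holds either less than a $4\eps$-fraction of $P$ or more than a $(1-4\eps)$-fraction. Since $P$ is large and grows one point at a time, no cone passes from one case to the other. The cones in the second case form a chain; let $[\sigma]$ be the smallest, possibly $X$ itself. From that moment on $|P|\leq\frac43|P\cap[\sigma]|$.

If $[\sigma]$ is a leaf then $|P|\leq\frac43n/b^d$. Otherwise let $p_i$ be the number of points $P$ receives from the first $i$ children of $[\sigma]$. If $p_i>\eta n$, then looking at the moment when the $i$th child is finished gives
\[ p_i-p_{i-1}\leq4\eps\cdot\tfrac43p_i\leq6\eps p_i. \]
Since $(1-6\eps)^{-1}\leq e^{8\eps}$, in all cases $p_i\leq e^{8\eps}\max\{p_{i-1},\eta n\}$. Hence $p_b\leq e^{8\eps b}\eta n\leq\sqrt\eta\,n$.

So at the end of the main sequence no part has more than $\frac43n\max\{b^{-d},\sqrt\eta\}$ points, and $K\geq\frac38\min\{b^d,\eta^{-1/2}\}$. Finally $b\geq\ln(1/\eta)/(32\eps)$, and $\eta\leq\eps^{4d}$ gives $\eta^{-1/2}\geq\eps^{-d}\eta^{-1/4}\geq C^{-1}\eps^{-d}\log^d(1/\eta)$.
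\end{proof}

\begin{proof}[Proof of (2)]
Put $p=60\eta/s$ and $q=60\eps\eta$. Since $K\geq(1-\eta)n/s$, it suffices to show that $npq^d>\frac12$. Suppose not. Then $n/s$ is bounded in terms of $d,\eps,\eta$, so we may assume $s\geq60$.

We present a random sequence. Let $J_1,J_2,\dots$ be independent with values in $\{0,\dots,d+1\}$ and $\Pr[J_t\geq j]=pq^{j-1}$ for $1\leq j\leq d+1$. The leaf of $x_1$ is arbitrary. The leaf of $x_{t+1}$ is obtained from that of $x_t$ by replacing the last $\min\{J_t,d\}$ entries of its string with unused numbers. After the first step with $J_t=d+1$ the sequence is \emph{frozen}, and stays in the new leaf forever. A cone which has been left is never entered again. With probability at least $\frac12$ the sequence is not frozen by time $n$.

Say that a part \emph{starts} at time $\tau$ if $x_\tau$ is its $\lceil s/3\rceil$th point and the sequence is not yet frozen. Say that it \emph{succeeds} if at time $n$ it is $\eps$-good and has size $s$. We claim that, conditionally on the history up to its start, a part succeeds with probability at most $e^{-20\eta}$.

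Let $[\sigma]$ be the smallest cone holding more than half of the part at time $\tau$. If the part succeeds, goodness forces it to end with more than $(1-\eps)s$ points in $[\sigma]$ and fewer than $\eps s$ in each child of $[\sigma]$. So it must receive more than $3s/5$ points from $[\sigma]$ after time $\tau$. In particular we may assume $x_\tau\in[\sigma]$.

If $[\sigma]$ is a leaf, the next $\lceil s/3\rceil$ values of $J_t$ must be $0$. This has probability at most $(1-p)^{s/3}\leq e^{-20\eta}$.

Otherwise put $j=d-|\sigma|\geq1$. The sequence must go on to visit more than $3/(5\eps)$ children of $[\sigma]$. At least $1/(3\eps)$ of these contain neither $x_\tau$ nor the leaf in which the sequence freezes. Each of them is entered by a step with $J_t=j$, before any step $t\geq\tau$ with $J_t>j$. So among the steps $t\geq\tau$ with $J_t\geq j$, the first $\lceil1/(3\eps)\rceil$ must all have $J_t=j$. This has probability at most $(1-q)^{1/(3\eps)}\leq e^{-20\eta}$, which proves the claim.

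If the sequence is not frozen by time $n$, at least $(1-\eta)n/s$ parts start. As $1-e^{-20\eta}\geq10\eta$, the expected number of parts which start and do not succeed is at least $5\eta(1-\eta)n/s>3\eta n/s$. Each has at least $s/3$ points. So on some sequence more than $\eta n$ points lie in parts which do not succeed, a contradiction.
\end{proof}

\section{Some open problems}

\begin{enumerate}
\item Does ignorance of the class have a price? The exponent of $1/\eps$ in Theorem \ref{t:main} comes from Claim \ref{c:ladder} and is far larger than the one in Theorem \ref{t:sharp}. We do not know whether a universal dynamic partition can match Theorem \ref{t:lower}.

\item For free sizes and $\eta=\eps$, Theorem \ref{t:sharp} gives $C\eps^{-d}\log^{2d}(1/\eps)$ colors, and Theorem \ref{t:lower}(1) does not apply. What is the correct order in this range?

\item Theorem \ref{t:lower}(2) assumes that the common size of the parts is fixed in advance. Does the same bound hold if it may depend on the sequence?

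\item We have not considered running time, or the size of $n_0$. Can the bounds of Theorem \ref{t:sharp} be attained without computing Littlestone dimensions?

\item Which hypergraphs have an online regularity lemma? In view of Theorem \ref{t:char}, the answer may help to compare the notions of higher stability studied in \cite{TW}.
\end{enumerate}

\end{document}
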